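\documentclass[10pt]{article}

\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\LP}{L_{\mathrm P}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Root Anti-Concentration via Coefficient Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

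\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the coefficient-body formula of Wang,
Miao, Hu, and Liu. The formula determines the worst-case probability, per unit
length, that a random linear combination of $C^1$ functions has a root in an
interval, when the coefficients have bounded density on a convex body. The
original proof applies the area and coarea formulas to an incidence manifold
and then computes a first variation separately. Here the root equation is solved
for one coefficient. The hitting probability becomes an integral of interval
lengths, from which the fundamental theorem of calculus gives the upper bound
and Fatou's lemma gives the lower bound. One argument covers both the
homogeneous and the affine formula. The dimension-free comparison for the cube
is also proved, and its optimal upper constant is shown to be $1/2$.
\end{abstract}

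\section{Introduction}
\label{sec:introduction}

\subsection{Problem setting and the incidence formula}

The utility of a parameterized algorithm often jumps at the roots of an
equation determined by its random input. Regret bounds for tuning the parameter
online require that such a root be unlikely to fall in any given short interval
\citep{balcan2018dispersion,balcan2020semibandit}. \citet{balcan2026open} asked
for conditions that guarantee this for equations of the form
\[
 \langle a,F(x)\rangle=0,
\]
where $F:\Theta\to\R^N$ is a fixed feature curve and $a$ is random.

\citet{wang2026sharp} gave an exact answer. Let the law of $a$ have density at
most $A$ relative to the uniform law on a symmetric convex body $K$, and let
$C_{K,A}$ be the supremum of hitting probability divided by interval length.
Their main result, Theorem~2.2 of that paper, states that
\begin{equation}
 C_{K,A}=A\Lambda_K
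 \label{eq:intro}
\end{equation}
for every nonvanishing $C^1$ curve $F$. Here $\Lambda_K$ is the top speed at
which the hyperplane $F(x)^\perp$ sweeps out the normalized volume of $K$.

Their proof has two analytic parts. For the upper bound, they form the
hypersurface $\{(a,x):\langle a,F(x)\rangle=0\}$ in $\R^{N+1}$, compute two
tangential Jacobians on it, and apply the area and coarea formulas. For the
lower bound, they find the asymptotic volume of a thin wedge by a second
coarea decomposition, a rescaling, and dominated convergence. Both parts are
then repeated for equations with a deterministic term.

\subsection{A one-variable proof}

Suppose $F_1$ has no zero on an interval $I$, and write $a=(t,b)$, where $t$
is the first coefficient. The root equation becomes $t=h_b(x)$ for a scalar
function $h_b$. If $U_b$ is the open chord of $K$ above $b$, then
\[
 \vol_N\{a\in K:\text{there is a root in }I\}
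 =\int |h_b(I)\cap U_b|\,db.
\]
The integrand is at most the distance that $h_b$ travels inside $U_b$. On a
short interval $I$, it is at least the displacement of $h_b$, provided $h_b$
starts in $U_b$. These two observations give the two halves of
\eqref{eq:intro}, since the speed of $h_b$ inside $U_b$, integrated over $b$,
is the sweeping speed.

Section~\ref{sec:setup} contains the complete proof. Its tools are Fubini's
theorem, the fundamental theorem of calculus, Fatou's lemma, and the constant
area element of a hyperplane. It needs no integration on a curved manifold and
no wedge-volume computation. A deterministic term only changes the formula for
$h_b$, so Theorem~\ref{thm:main} contains both Theorem~2.2 and the affine
Theorem~4.1 of \citet{wang2026sharp}.

Section~\ref{sec:cube} treats the cube. Corollary~\ref{cor:cube} recovers their
comparison with the projective Lipschitz constant, and
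Proposition~\ref{prop:half} finds the best upper constant, which they left
unspecified. Their ordered-root criterion for monic polynomials is independent
of \eqref{eq:intro} and is not revisited.

\subsection{Related work}

\paragraph{Eliminating a coefficient.}
Solving for one coefficient is a familiar device for random polynomials. The
closest precedent is in the source paper itself:
\citet[Theorems~3.9 and~3.10]{wang2026sharp} eliminate a coefficient of a monic
polynomial and bound the length of the resulting image by its total variation.
Those arguments replace the density by its supremum and give upper bounds only.
Their Propositions~3.5 and~3.7 combine the same elimination with the area
formula to count roots. The observation here is that the elementary length
estimate loses nothing to first order once the chord $U_b$ is retained, so it
proves the exact formula. \citet[Section~4.5]{zhang2026valg} also address the
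questions of Balcan, Pegden, and Sharma. Their separately distributed proofs
have not been compared with this one, and no priority is claimed for
elimination as a route to upper bounds.

\paragraph{Rice and Crofton formulas.}
The sweeping speed is a Kac--Rice intensity \citep{azais2009level}. Its Gaussian
counterpart is the speed of the normalized curve divided by $\pi$
\citep{edelman1995zeros}, and lengths obtained by measuring the hyperplanes
that meet a curve are classical in projective Finsler geometry
\citep{alvarez1998crofton}. None of these formulas is used below.

\paragraph{Convex geometry.}
\citet{wang2026sharp} deduce their cube comparison from density bounds for
isotropic log-concave laws \citep{lovasz2007geometry,balcan2013linear}.
To keep the present paper self-contained, Appendix~\ref{app:cube} replaces that
citation with a standard level-set argument in the tradition of
\citet{hensley1980slicing} and \citet{ball1988log}. The optimal constant uses
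the slicing theorem of \citet{ball1986cube}, together with a negative
correlation property of the kind studied by \citet{efron1965polya} and
\citet{joagdev1983negative}.

\section{Setup and coefficient elimination}
\label{sec:setup}

Let $\Theta\subseteq\R$ be an interval with nonempty interior $\Theta^\circ$,
and let $\calI(\Theta)$ consist of its compact subintervals of positive length.
Fix $N\ge1$, $f_0\in C^1(\Theta)$, and $F\in C^1(\Theta;\R^N)$, and put
\[
 \phi_a(x)=f_0(x)+\langle a,F(x)\rangle.
\]
Let $K\subset\R^N$ be a compact convex set with nonempty interior $U$ and
volume $V$. For $A\ge1$, let $\calD_{K,A}$ be the class of probability laws on
$K$ with Lebesgue density at most $A/V$. The worst-case hitting constant is
\[
 C_{K,A}=\sup_{\mu\in\calD_{K,A}}\ \sup_{I\in\calI(\Theta)}
 \frac{\Prob_{a\sim\mu}(\exists x\in I:\phi_a(x)=0)}{|I|}.
\]
When $F$ is nonvanishing, the incidence speed and its essential supremum are
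\begin{equation}
 \lambda_K(x)=\frac{1}{V\lVert F(x)\rVert_2}
 \int_{\{a\in U:\,\phi_a(x)=0\}}|\phi_a'(x)|\,d\calH^{N-1}(a),
 \qquad
 \Lambda_K=\esssup_{x\in\Theta^\circ}\lambda_K(x).
 \label{eq:speed}
\end{equation}
Here $\calH^{N-1}$ is Lebesgue measure on the hyperplane, and
zero-dimensional volume is counting measure. Both $C_{K,A}$ and $\Lambda_K$
may be infinite.

The homogeneous setting of \citet{wang2026sharp} is $f_0=0$ and $K=-K$. In that
case $0\in U$, so $U\cap F(x)^\perp$ is the relative interior of
$K\cap F(x)^\perp$, and \eqref{eq:speed} agrees with their integral over the
closed section.

For $I\in\calI(\Theta)$, write
\[
 E(I)=\{a\in U:\exists x\in I,\ \phi_a(x)=0\},
 \qquad p(I)=\vol_N(E(I))/V.
\]
The set $E(I)$ is closed in $U$ because $I$ is compact. Since $\partial K$ is
null, $p(I)$ is the hitting probability under the uniform law on $K$.

\subsection{The coefficient-body formula}

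\begin{lemma}[Hitting under the uniform law]
\label{lem:uniform}
Let $F$ be nonvanishing. For every $I\in\calI(\Theta)$ and every
$x\in\Theta^\circ$,
\begin{equation}
 p(I)\le\int_I\lambda_K(y)\,dy,
 \qquad
 \liminf_{\eps\downarrow0}\frac{p([x,x+\eps])}{\eps}\ge\lambda_K(x).
 \label{eq:uniform}
\end{equation}
\end{lemma}

\begin{theorem}[Coefficient-body formula of Wang, Miao, Hu, and Liu]
\label{thm:main}
If $F$ is nonvanishing, then
\[
 C_{K,A}=A\Lambda_K.
\]
If $f_0$ and $F$ vanish at a common point of $\Theta$, then $C_{K,A}=\infty$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
By compactness, $I$ splits into finitely many intervals on each of which some
coordinate of $F$ has no zero. Since $p$ is subadditive and the second claim is
local, we may assume that $F_1$ has no zero on $\Theta$. Write
$a=(t,b)\in\R\times\R^{N-1}$. Then
\[
 \phi_{(t,b)}(x)=F_1(x)\bigl(t-h_b(x)\bigr),
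 \qquad h_b(x)=-\frac{\phi_{(0,b)}(x)}{F_1(x)}.
\]
Let $U_b=\{t:(t,b)\in U\}$, a possibly empty open interval. We have
\begin{equation}
 p(I)=\frac1V\int |h_b(I)\cap U_b|\,db,
 \qquad
 \lambda_K(x)=\frac1V\int \ind\{h_b(x)\in U_b\}\,|h_b'(x)|\,db.
 \label{eq:chords}
\end{equation}
The first identity is Fubini's theorem. The second is \eqref{eq:speed} written
in the coordinates $b$: on the hyperplane $t=h_b(x)$, the area element is
$\lVert F(x)\rVert_2\,db/|F_1(x)|$, and $\phi_a'(x)=-F_1(x)h_b'(x)$.

\emph{Upper bound.}
Let $s<t$ lie in $h_b(I)\cap U_b$, and choose a closest pair of points of $I$
at which $h_b$ takes these two values. Between those points $h_b$ stays in
$[s,t]\subset U_b$, by the intermediate value theorem, and the integral of
$|h_b'|$ is at least $t-s$. Taking the supremum over $s$ and $t$ gives
\[
 |h_b(I)\cap U_b|\le\int_I\ind\{h_b(y)\in U_b\}\,|h_b'(y)|\,dy.
\]
Integrate in $b$, exchange the two nonnegative integrals, and use
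\eqref{eq:chords}.

\emph{Lower bound.}
If $h_b(x)\in U_b$, then for small $\eps$ the interval $h_b([x,x+\eps])$ lies
in $U_b$ and has length at least $|h_b(x+\eps)-h_b(x)|$. Hence, for every $b$,
\[
 \liminf_{\eps\downarrow0}\frac{|h_b([x,x+\eps])\cap U_b|}{\eps}
 \ge\ind\{h_b(x)\in U_b\}\,|h_b'(x)|.
\]
Integrate in $b$, apply Fatou's lemma, and use \eqref{eq:chords}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be nonvanishing. Every law in $\calD_{K,A}$ hits $I$ with probability at
most $Ap(I)\le A\Lambda_K|I|$, so $C_{K,A}\le A\Lambda_K$.

Conversely, fix $x\in\Theta^\circ$ and put $I_\eps=[x,x+\eps]$. As
$\eps\downarrow0$, the sets $E(I_\eps)$ decrease to a subset of the hyperplane
$\{a:\phi_a(x)=0\}$, so their volumes tend to zero. For small $\eps$ we can
therefore enlarge $E(I_\eps)$ to a Borel subset of $K$ of volume exactly $V/A$.
The uniform law on that subset belongs to $\calD_{K,A}$ and hits $I_\eps$ with
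probability $Ap(I_\eps)$. By \eqref{eq:uniform},
$C_{K,A}\ge A\lambda_K(x)$. This holds for every $x\in\Theta^\circ$, so
$C_{K,A}\ge A\Lambda_K$.

Finally, if $f_0$ and $F$ have a common zero, every interval containing it is
hit with probability one, however short the interval.
\end{proof}

The second identity in \eqref{eq:chords} is also convenient for computation.

\begin{example}[The scaled line]
Take the curve $F(x)=(1,x/\delta)$ of \citet{balcan2026open}, with $\delta>0$,
$f_0=0$, $\Theta=[-1,1]$, and $K=[-1,1]^2$. Then $h_b(x)=-bx/\delta$, and
\[
 \lambda_K(x)=\frac14\int_{-1}^1\ind\{|bx|<\delta\}\,\frac{|b|}{\delta}\,db.
\]
This is at most $1/(4\delta)$, with equality for $|x|\le\delta$. Thus
$C_{K,A}=A/(4\delta)$, the value found by \citet{wang2026sharp}.
\end{example}

\section{Projective speed and the cube}
\label{sec:cube}

From now on, $f_0=0$ and $F$ is nonvanishing. Put $G=F/\lVert F\rVert_2$ and
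$Q_R=[-R,R]^N$. The projective Lipschitz constant of $F$ is
\[
 \LP=\sup_{x\ne y\in\Theta}\frac{\arccos|\langle G(x),G(y)\rangle|}{|x-y|}.
\]
The laws on $Q_R$ with density at most $\kappa$ form the class $\calD_{Q_R,A}$
with $A=(2R)^N\kappa$, so the next statement contains Corollary~2.3 of
\citet{wang2026sharp}.

\begin{corollary}[Dimension-free comparison]
\label{cor:cube}
There are universal constants $c,C>0$ with the following property. If $K=-K$
and the uniform law on $K$ has covariance proportional to the identity, as it
does for $K=Q_R$, then
\[
 cA\LP\le C_{K,A}\le CA\LP.
\]
\end{corollary}

\paragraph{Proof sketch.}
Project the uniform law onto the plane spanned by $G(x)$ and $G'(x)$. The
moments of the projected density are comparable to those of the set where it
is at least half its maximum. The covariance assumption forces this set to be
comparable to a disc, and so $\lambda_K(x)$ is comparable to
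$\lVert G'(x)\rVert_2$. Appendix~\ref{app:cube} gives the complete proof.

\medskip
The last result is a supplement; nothing above depends on it.

\begin{proposition}[Optimal upper constant for the cube]
\label{prop:half}
In every dimension,
\[
 C_{Q_R,A}\le\tfrac12A\LP.
\]
For $N\ge2$, equality holds for $F(x)=(\cos x,\sin x,0,\ldots,0)$ on
$\Theta=[0,\pi/2]$.
\end{proposition}

\paragraph{Proof sketch.}
On a central slab of the unit cube whose normal has nonnegative entries, the
coordinates are nonpositively correlated. This bounds the mean of
$|\langle a,v\rangle|$ by $1/(2\sqrt2)$ for every unit vector $v$. Ball's
theorem bounds the section volume by $\sqrt2$, and the product is $1/2$.
Appendix~\ref{app:half} gives the complete proof.

\section{Conclusion}

Along a chord of the coefficient body in the eliminated direction, the
coefficients that produce a root form an interval. Bounding its length above by
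total variation and below by displacement proves the coefficient-body formula
for homogeneous and affine families together. For the cube, the resulting
constant is comparable to $A\LP$ in every dimension and never exceeds $A\LP/2$.

\appendix

\section{Proofs of the cube comparisons}

Both statements are trivial for $N=1$, so let $N\ge2$. For orthonormal $u,v$,
put
\[
 S_K(u,v)=\frac1V\int_{K\cap u^\perp}|\langle a,v\rangle|\,d\calH^{N-1}(a).
\]
Dilating $K$ does not change this quantity. For $a\perp F(x)$ we have
$\langle a,F'(x)\rangle=\lVert F(x)\rVert_2\langle a,G'(x)\rangle$. Since
$G'\perp G$, it follows that
\begin{equation}
 \lambda_K(x)=\lVert G'(x)\rVert_2\,
 S_K\!\left(G(x),\frac{G'(x)}{\lVert G'(x)\rVert_2}\right),
 \label{eq:factor}
\end{equation}
with $\lambda_K(x)=0$ when $G'(x)=0$. Moreover,
$\LP=\esssup\lVert G'\rVert_2$. Indeed, the angle in the definition of $\LP$ is
at most the arc length of $G$, the quotient tends to $\lVert G'(x)\rVert_2$ as
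$y\to x$, and $G'$ is continuous. By Theorem~\ref{thm:main}, it therefore
suffices to bound $S_K(u,v)$.

We use the Brunn--Minkowski inequality \citep{gardner2002brunn} in the following
form: if $D\subset\R^k\times\R^m$ is compact and convex, then
$y\mapsto\vol_m\{z:(y,z)\in D\}$ is log-concave. When $D=-D$, this function is
also even, and hence nonincreasing along every ray from the origin.

\subsection{Comparison up to universal constants}
\label{app:cube}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Write $\asymp$ for equality up to positive universal factors. Dilate $K$ so that
its covariance is the identity, and set
\[
 q(s,t)=V^{-1}\vol_{N-2}\{a\in K:\langle a,u\rangle=s,\ \langle a,v\rangle=t\}.
\]
This is an even log-concave probability density on $\R^2$ with identity
covariance, and $S_K(u,v)=\int_\R|t|\,q(0,t)\,dt$. It is positive, and hence
continuous, near the origin. Let $M=q(0,0)$ be its maximum. The closure $B$ of
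$\{q\ge M/2\}$ is then a symmetric convex body. Let $r(\theta)$ be its radius in
the unit direction $\theta$.

For $0\le t<r(\theta)$ we have $M/2\le q(t\theta)\le M$. For $t>r(\theta)$,
log-concavity gives $q(t\theta)\le M2^{-t/r(\theta)}$. Consequently,
\begin{equation}
 \int_0^\infty t^{k-1}q(t\theta)\,dt\asymp Mr(\theta)^k,\qquad k=2,4.
 \label{eq:rays}
\end{equation}
Integration in polar coordinates yields, for every unit vector $e\in\R^2$,
\[
 1=\int q\asymp M\vol_2(B),
 \qquad
 1=\int\langle z,e\rangle^2q(z)\,dz\asymp M\int_B\langle z,e\rangle^2\,dz.
\]
Thus the mean of $\langle z,e\rangle^2$ over $B$ is $\asymp1$. Let
$w=\max_{z\in B}\langle z,e\rangle$, attained at $z_0$. The same mean is at most
$w^2$. It is at least $w^2/64$, because $\langle z,e\rangle\ge w/2$ on
$\frac34z_0+\frac14B\subseteq B$. Hence $w\asymp1$ for every $e$, so $B$ lies
between two centered discs of universal radii. Therefore $r\asymp1$ and
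$M\asymp1$, and \eqref{eq:rays} with $k=2$ and $\theta=(0,\pm1)$ gives
$S_K(u,v)\asymp1$.
\end{proof}

\subsection{The optimal upper constant}
\label{app:half}

The theorem of \citet{ball1986cube} states that every hyperplane section of
$Q=[-\frac12,\frac12]^N$ has $(N-1)$-dimensional volume at most $\sqrt2$.

\begin{proof}[Proof of Proposition~\ref{prop:half}]
By dilation and coordinate reflections, assume that the cube is $Q$ and that
$u_i\ge0$ for all $i$. For $\eps>0$, let $Y$ be uniform on the slab
$T_\eps=\{a\in Q:|\langle a,u\rangle|\le\eps\}$.

For $i\ne j$, the density of $(Y_i,Y_j)$ on $[-\frac12,\frac12]^2$ has the form
$g(u_is+u_jt)$, where $g(r)$ is proportional to
\[
 \vol_{N-2}\Bigl\{(a_k)_{k\ne i,j}\in[-\tfrac12,\tfrac12]^{N-2}:
 \Bigl|r+\sum_{k\ne i,j}u_ka_k\Bigr|\le\eps\Bigr\}.
\]
By Brunn--Minkowski, $g$ is a nonincreasing function of $|r|$. Hence
\[
 \E Y_iY_j=2\int_0^{1/2}\!\!\int_0^{1/2}
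 st\,\bigl[g(u_is+u_jt)-g(u_is-u_jt)\bigr]\,ds\,dt\le0.
\]
The density of $Y_i$ on $[-\frac12,\frac12]$ is likewise a nonincreasing function
of $|s|$, so $\E Y_i^2\le1/12$. It follows that
$\E\langle Y,w\rangle^2\le\lVert w\rVert_2^2/12$ whenever $w$ has nonnegative
entries. Splitting $v=v^+-v^-$ into its positive and negative parts gives
\[
 \E\langle Y,v\rangle^2
 \le2\,\E\langle Y,v^+\rangle^2+2\,\E\langle Y,v^-\rangle^2\le\tfrac16.
\]
The density of $\langle Y,v\rangle$ is even and log-concave, so its superlevel
sets are centered intervals. Its law is thus a mixture of uniform laws on
$[-\rho,\rho]$ for a random $\rho$ (Khintchine's representation). The last display
says that $\E\rho^2/3\le1/6$, whence
$\E|\langle Y,v\rangle|=\E\rho/2\le1/(2\sqrt2)$. Ball's theorem gives
$\vol_N(T_\eps)\le2\sqrt2\,\eps$, and therefore
\[
 \frac1{2\eps}\int_{T_\eps}|\langle a,v\rangle|\,da\le\frac12.
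\]
Integrate first along lines parallel to $u$, on which the integrand is constant.
For small $\eps$, the line through a given point of
$u^\perp\cap\operatorname{int}Q$ meets $T_\eps$ in length $2\eps$. Fatou's lemma
now gives $S_Q(u,v)\le1/2$, which proves the inequality.

For $F(x)=(\cos x,\sin x,0,\ldots,0)$ we have $\LP=1$. The section
$Q\cap F(x)^\perp$ is the product of a unit $(N-2)$-cube and a segment in the
direction $F'(x)$ of half-length $1/(2\max\{\cos x,\sin x\})$. Hence
\[
 \lambda_Q(x)=\frac1{4\max\{\cos^2x,\sin^2x\}},
\]
whose essential supremum on $[0,\pi/2]$ is $1/2$.
\end{proof}

\end{document}
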